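\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue, urlcolor=blue]{hyperref}
\usepackage[a4paper,margin=0.9in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{P_{\mathrm p}}
\newcommand{\Pin}{P_{\mathrm i}}
\newcommand{\bPp}{\bar P_{\mathrm p}}
\newcommand{\bPin}{\bar P_{\mathrm i}}

\title{Which Premium, Which Price?\\ A Short Existence Proof for Producer--Insurer Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coculescu, Janisch and Leh\'ericy model the market for a life-saving drug as a game in which a producer sets a price and an insurer answers with a premium. Their main theorem assumes that profits are continuous and that the producer's profit without insurance vanishes at large prices. It states that some subgame-perfect equilibrium is best for the producer among all Nash equilibria. We give a short proof under the same hypotheses. The insurer's strategy is written down at the start: charge the cheapest optimal premium. One inequality and one convergent subsequence then yield the producer's price. A variant of the argument shows that, if indifferent agents buy rather than abstain, the condition at large prices suffices without any continuity assumption.
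\end{abstract}

\section{Introduction}

When a patented treatment can be insured, access to it depends on two prices set by two firms. To compare such a market with one that has no insurer, one first needs to know that the firms have an equilibrium. This takes an argument, because the insurer may have several optimal premiums, and its choice may jump as the drug price moves.

In this paper, we return to the existence theorem of Coculescu, Janisch and Leh\'ericy \cite[Theorem~1]{CJL}. Our proof rests on a feature of their model: \emph{at a given drug price, a lower premium never hurts the producer}. The cheapest of the insurer's optimal premiums is therefore the only one that needs attention, and the game reduces to maximizing a function of one real variable.

\subsection{Related literature}

The proof in \cite{CJL} works with the set of all price--premium pairs, within a certain cone, at which the insurer acts optimally. It shows that super-level sets of the two profits are compact (Lemma~2 there). It obtains closedness of the set of optimal pairs from continuity of the insurer's maximal profit (Lemma~3 there). It then maximizes over that set and selects an insurer strategy through the maximizer, with a second round of selection and maximization for the comparison with other equilibria.

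A second line of work treats general sequential games. Existence of subgame-perfect equilibria under compactness and continuity is due to Harris \cite{Harris} and to Hellwig and Leininger \cite{HL}; see also the simple proof of Reny and Robson \cite{RR}. With one leader, the usual route is to let the follower break ties in the leader's favour \cite{BAH}, apply Berge's maximum theorem \cite{Berge}, and maximize over the graph of the best-reply correspondence. Kulkarni and Shanbhag \cite{KS} allow a coercive objective in place of compactness. Caruso, Ceparano and Quartieri \cite{CCQ} relate such optimistic solutions to subgame-perfect equilibria. To use these results here, one must still deal with the unbounded action sets.

Finally, passing to an extreme best reply when the leader's payoff is monotone is a known device. We recall it from the study of quantity duopoly by Amir and Grilo \cite{AG}, and Chen, Cao and Chen \cite{CCC} use the largest optimal retail price to describe a supplier's worst case. We claim no novelty for this device, nor for taking limits in a best-reply inequality. Our estimate at large prices is a version of \cite[inequality~(5)]{CJL}, which we prove afresh.

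\subsection{Contribution of this paper}

Our contribution is a simpler proof of \cite[Theorem~1]{CJL}, with its hypotheses and both of its conclusions unchanged (Theorem~\ref{thm:main}).
\begin{enumerate}
\item \textit{An explicit strategy.} The insurer's strategy is defined before the producer's problem is considered, and is never adjusted afterwards.
\item \textit{One comparison, used twice.} A single inequality, \eqref{eq:key} below, shows both that the producer has an optimal price and that no Nash equilibrium pays the producer more.
\item \textit{Fewer tools.} We use only the extreme value theorem on an interval and the Bolzano--Weierstrass theorem. Continuity of the insurer's maximal profit, compactness of super-level sets, correspondences and selections are not needed.
\end{enumerate}
Two complements follow, and neither is used in the main proof. Subsection~\ref{sec:entry} recovers the profit comparison of \cite[Theorem~2]{CJL}. Appendix~\ref{app:ties} removes the continuity hypothesis for the variant of the game in which indifferent agents buy.

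\section{The model}

We recall the model of \cite{CJL}, writing $x$ and $y$ for premiums and reserving $\pi$ for strategies.

\subsection{The population}

An agent is a pair $(p,\psi)\in[0,1]\times\R_+$, where $p$ is the perceived probability of falling ill and $\psi$ is the reservation price for the treatment. The population is a Borel probability measure $\mu$ on these pairs, and the true incidence of the disease is $r$. At drug price $\theta\ge0$ and premium $x\ge0$, the agents who insure and those who pay out of pocket if ill form the disjoint sets
\[
A(\theta,x)=\{p\theta>x,\ p\psi>x\},\qquad T(\theta,x)=\{\psi>\theta,\ p\theta\le x\}.
\]
Considering the cases $\psi>\theta$ and $\psi\le\theta$ separately, we see that the agents with access to the treatment are
\begin{equation}\label{eq:access}
A(\theta,x)\cup T(\theta,x)=\{\psi>\theta\}\cup\{p\psi>x\}.
\end{equation}

\subsection{The game between producer and insurer}

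The producer picks $\theta\in\R_+$. The insurer observes it, so that its strategies are functions $\pi:\R_+\to\R_+$. Their respective profits are
\[
\Pp(\theta,x)=r\theta\,\mu\big(A(\theta,x)\cup T(\theta,x)\big),\qquad
\Pin(\theta,x)=(x-r\theta)\,\mu\big(A(\theta,x)\big).
\]
By \eqref{eq:access}, $\Pp(\theta,x)$ is non-increasing in $x$. Every premium $x\ge\theta$ makes $A(\theta,x)$ empty and amounts to staying out of the market, an action also denoted by $+\infty$. For such $x$,
\begin{equation}\label{eq:out}
\Pin(\theta,x)=0,\qquad \Pp(\theta,x)=\Pp(\theta,+\infty):=r\theta\,\mu(\psi>\theta).
\end{equation}

\begin{definition}[Equilibria]\label{def:eq}
A \emph{best reply} to $\theta$ is a maximizer of $\Pin(\theta,\cdot)$ on $\R_+$. A pair $(\theta,\pi)$ is a \emph{Nash equilibrium} if $\pi(\theta)$ is a best reply to $\theta$ and
\[
\Pp(\theta',\pi(\theta'))\le\Pp(\theta,\pi(\theta))\quad\text{for all }\theta'\in\R_+.
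\]
It is \emph{subgame-perfect} if, in addition, $\pi(\theta')$ is a best reply to $\theta'$ for every $\theta'$.
\end{definition}

\begin{remark}[A misprint]
In \cite[Definition~2]{CJL}, the left-hand side above is printed as $\Pp(\theta',\pi(\theta))$. We follow the payoff map of \cite[Definition~1]{CJL} and the proof given there, in which the insurer reacts to a deviation. A frozen premium would give the simultaneous game that is set aside in \cite[Remark~4]{CJL}.
\end{remark}

\section{Nash equilibria: existence and profits}

We keep the standing assumptions of \cite{CJL}.

\begin{assumptions}\label{ass}
Throughout, $0<r<1$ and $\mu(\psi>0)>0$.
\end{assumptions}

\subsection{Existence of equilibria}

\begin{theorem}[Existence; {\cite[Theorem~1]{CJL}}]\label{thm:main}
Suppose that $\Pp$ and $\Pin$ are continuous on $\R_+^2$ and that
\begin{equation}\label{eq:tail}
\Pp(\theta,+\infty)\longrightarrow0\quad\text{as }\theta\to\infty.
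\end{equation}
Then the game has a subgame-perfect Nash equilibrium $(\theta^*,\pi^*)$ such that
\[
\Pp(\theta^*,\pi^*(\theta^*))\ge\Pp(\theta',\pi'(\theta'))\quad\text{for every Nash equilibrium }(\theta',\pi').
\]
One may take $\pi^*(\theta)$ to be the smallest best reply to $\theta$.
\end{theorem}

\begin{proof}
\textit{The premium.} The function $\Pin(\theta,\cdot)$ is continuous and vanishes on $[\theta,\infty)$. It therefore has a smallest maximizer $\pi^*(\theta)$, which lies in $[0,\theta]$ and earns a non-negative profit. Put $F(\theta):=\Pp(\theta,\pi^*(\theta))$. Since $\Pp$ is non-increasing in the premium,
\begin{equation}\label{eq:key}
\Pp(\theta,x)\le F(\theta)\quad\text{for every best reply $x$ to $\theta$.}
\end{equation}

\textit{Large prices.} As the insurer makes no loss at $\pi^*(\theta)$, either the insured agents have measure zero or $\pi^*(\theta)\ge r\theta$. Insured agents have $\psi>\pi^*(\theta)$, and those paying out of pocket have $\psi>\theta$. In both cases, then, almost every agent with access has $\psi>r\theta$, and
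\begin{equation}\label{eq:decay}
F(\theta)\le r\theta\,\mu(\psi>r\theta)=r^{-1}\Pp(r\theta,+\infty)\longrightarrow0\quad\text{as }\theta\to\infty.
\end{equation}

\textit{The price.} Take $\theta_n$ with $F(\theta_n)\to\sup F$. This supremum is positive, because $F(\theta)\ge r\theta\,\mu(\psi>\theta)>0$ for small $\theta>0$. By \eqref{eq:decay} the $\theta_n$ are bounded, and hence so are the $\pi^*(\theta_n)$. Pass to a subsequence with $(\theta_n,\pi^*(\theta_n))\to(\theta^*,x)$. For each fixed $y\ge0$, letting $n\to\infty$ in $\Pin(\theta_n,\pi^*(\theta_n))\ge\Pin(\theta_n,y)$ gives $\Pin(\theta^*,x)\ge\Pin(\theta^*,y)$. Thus $x$ is a best reply to $\theta^*$, and continuity of $\Pp$ together with \eqref{eq:key} gives
\[
\sup F=\Pp(\theta^*,x)\le F(\theta^*).
\]
So $\theta^*$ maximizes $F$, which means that $(\theta^*,\pi^*)$ is a subgame-perfect Nash equilibrium.

Finally, in any Nash equilibrium $(\theta',\pi')$ the premium $\pi'(\theta')$ is a best reply to $\theta'$, so \eqref{eq:key} gives $\Pp(\theta',\pi'(\theta'))\le F(\theta')\le F(\theta^*)$.
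\end{proof}

\begin{remark}[Relation to the earlier proofs]
The proof in \cite{CJL} and the route through Berge's theorem first optimize over pairs $(\theta,x)$, and then construct a strategy. We take these steps in the opposite order. The only part of the maximum theorem that survives is the one-line passage to the limit, where the competing premium $y$ is held fixed.

It also helps to let premiums range over all of $\R_+$. The argument in \cite{CJL} is confined to the cone
\[
\Delta=\{(\theta,x):\theta\ge0,\ r\theta\le x\le\theta\},
\]
but a premium outside $[r\theta,\theta]$ can be a best reply when nobody buys at it. Inequality \eqref{eq:key} covers such replies without a separate reduction.
\end{remark}

\subsection{Who gains from the insurer's entry?}\label{sec:entry}

The monotonicity behind \eqref{eq:key} also gives the second theorem of \cite{CJL}. We include the strict gain for the producer that is announced in the abstract of that paper, with the hypotheses under which we prove it.

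\begin{theorem}[Equilibrium profits; cf.\ {\cite[Theorem~2]{CJL}}]\label{thm:profits}
Under the hypotheses of Theorem~\ref{thm:main}, let $(\theta,\pi)$ be a Nash equilibrium.
\begin{enumerate}
\item We have $\Pp(\theta,\pi(\theta))\ge\sup_{t\ge0}\Pp(t,+\infty)$.
\item If Lebesgue measure on $[0,1]\times\R_+$ is absolutely continuous with respect to $\mu$, then $\Pin(\theta,\pi(\theta))>0$. If moreover $(\theta,\pi)$ is subgame-perfect, the inequality in part~1 is strict.
\end{enumerate}
\end{theorem}

\begin{proof}
For every $t\ge0$ we have $\Pp(\theta,\pi(\theta))\ge\Pp(t,\pi(t))\ge\Pp(t,+\infty)$. This proves part~1. The supremum there is positive, so $\theta>0$.

For part~2, let $t>0$ and $rt<x<t$. The set $A(t,x)$ contains $(x/t,1]\times(t,\infty)$, so $\Pin(t,x)>0$. Every best reply to $t$ therefore earns a positive profit and, by \eqref{eq:out}, is smaller than $t$. Taking $t=\theta$ gives the first claim.

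The function $\Pp(t,+\infty)=\Pp(t,t)$ is continuous, is positive somewhere, and vanishes at $0$ and at infinity. It thus attains its maximum at some $t>0$. In a subgame-perfect equilibrium $\pi(t)<t$, so $\{\psi\le t,\ p\psi>\pi(t)\}$ has positive Lebesgue measure, and hence positive $\mu$-measure. By \eqref{eq:access}, $\Pp(\theta,\pi(\theta))\ge\Pp(t,\pi(t))>\Pp(t,+\infty)$.
\end{proof}

\section{Conclusions and perspectives}

With continuous profits and the tail condition \eqref{eq:tail}, an equilibrium of the producer--insurer game is found by one rule: the insurer charges its cheapest optimal premium, and the producer maximizes the resulting profit. By \eqref{eq:access}, this premium also gives the widest access among the insurer's best replies to a given price. The argument says nothing about uniqueness of the equilibrium price. It would be useful to know for which populations the function $F$ has a single maximizer.

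\appendix
\section{Indifferent agents and the role of continuity}\label{app:ties}

In \cite[Section~3.2]{CJL}, a population concentrated at one point is shown to have no equilibrium. The authors observe that one reappears if indifferent agents buy the treatment. We show that resolving all indifferences in favour of buying works for every population satisfying \eqref{eq:tail}.

Let agents insure whenever insurance is a weakly best choice, and let uninsured agents buy the treatment whenever $\psi\ge\theta$. The insured agents and the two profits become
\begin{gather*}
\bar A(\theta,x)=\{p\min(\theta,\psi)\ge x\},\\
\bPp(\theta,x)=r\theta\,\mu\big(\bar A(\theta,x)\cup\{\psi\ge\theta\}\big),\qquad
\bPin(\theta,x)=(x-r\theta)\,\mu\big(\bar A(\theta,x)\big).
\end{gather*}
Equilibria are understood as in Definition~\ref{def:eq}. As before, $\bPp$ is non-increasing in $x$.

\begin{theorem}[Existence when indifferent agents buy]\label{thm:ties}
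Suppose that Assumptions~\ref{ass} hold and that $t\,\mu(\psi>t)\to0$ as $t\to\infty$. Then the game with profits $\bPp,\bPin$ has a subgame-perfect Nash equilibrium that maximizes the producer's profit among all its Nash equilibria.
\end{theorem}

\begin{proof}
If $(\theta_n,x_n)\to(\theta,x)$, an agent who lies in $\bar A(\theta_n,x_n)$ for infinitely many $n$ lies in $\bar A(\theta,x)$. The same is true of the sets $\{\psi\ge\theta_n\}$. By Fatou's lemma, both measures appearing in the profits are upper semicontinuous in $(\theta,x)$. Their prefactors are continuous and non-negative on $\Delta$, so both profits are upper semicontinuous on $\Delta$.

\textit{The premium.} Let $\pi^*(\theta)$ be the smallest maximizer of $\bPin(\theta,\cdot)$ on $[r\theta,\theta]$, and put $F(\theta):=\bPp(\theta,\pi^*(\theta))$. Since $\bPin\ge0$ on $\Delta$ and $\bPin\le0$ elsewhere, $\pi^*(\theta)$ is a best reply. Any best reply $x\ge r\theta$ satisfies $x\ge\pi^*(\theta)$. A best reply $x<r\theta$ insures a null set, and so pays the producer $r\theta\,\mu(\psi\ge\theta)\le F(\theta)$. Hence \eqref{eq:key} holds for $\bPp$.

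\textit{Large prices.} At the premium $\pi^*(\theta)\ge r\theta$, all agents with access have $\psi\ge r\theta$. Thus $F(\theta)\le r\theta\,\mu(\psi>r\theta/2)\to0$ as $\theta\to\infty$.

\textit{The price.} As in the proof of Theorem~\ref{thm:main}, choose $\theta_n$ with $F(\theta_n)\to\sup F$ and $(\theta_n,\pi^*(\theta_n))\to(\theta^*,x)\in\Delta$. We check that $x$ is a best reply to $\theta^*$. If $y\le r\theta^*$, then $\bPin(\theta^*,y)\le0\le\bPin(\theta^*,x)$. If $y>r\theta^*$, set $y_n=y-|\theta_n-\theta^*|$, which exceeds $r\theta_n$ for large $n$. The quantity $p\min(\theta,\psi)$ is $1$-Lipschitz in $\theta$, so $\bar A(\theta^*,y)\subset\bar A(\theta_n,y_n)$. For large $n$, therefore,
\[
\bPin(\theta_n,\pi^*(\theta_n))\ge\bPin(\theta_n,y_n)\ge(y_n-r\theta_n)\,\mu\big(\bar A(\theta^*,y)\big).
\]
The right-hand side tends to $\bPin(\theta^*,y)$, and upper semicontinuity gives $\bPin(\theta^*,x)\ge\bPin(\theta^*,y)$.

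Upper semicontinuity of $\bPp$ and \eqref{eq:key} now yield $\sup F\le\bPp(\theta^*,x)\le F(\theta^*)$. So $(\theta^*,\pi^*)$ is subgame-perfect. By \eqref{eq:key} again, no Nash equilibrium pays the producer more than $F(\theta^*)$.
\end{proof}

\begin{remark}
After its first paragraph, this proof applies equally to the original game, with strict inequalities in the sets of buyers. The existence and optimality conclusions of Theorem~\ref{thm:main} thus remain valid if $\Pp$ and $\Pin$ are assumed continuous only on $\Delta$.
\end{remark}

\end{document}
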